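# Adaptive mitigation in general networks: a tight 1 − 1/e guarantee under supplier failures

Claude

*Autonomous unpublished manuscript*

**MSC:** 90B06, 90C35, 90C47, 68W25

**Keywords:** Adjustable robust optimization, Supply chain, Network flows, Approximation algorithms

## Abstract

In the robust flow problem with adaptive mitigation, a nominal flow is fixed, some suppliers fail, and additional shipments reduce the shortage. Shipments that survive cannot be rerouted. We study this problem for one divisible commodity in arbitrary directed networks with node and arc capacities, where cancelled shipments release their capacity. If routes have at most $L$ nodes, a badly chosen nominal flow may deliver only a fraction $1/L$ of what the surviving suppliers could deliver with free rerouting. We show that a single nominal flow, computable in polynomial time, delivers at least a fraction $1-(1-1/L)^L>1-1/e$ after every set of supplier failures. This factor is best possible for every $L\ge2$. For scenario sets given by general linear inequalities, it is also the best polynomial-time approximation factor for the worst-case delivered volume, unless P = NP. Finally, if failures come in $k$ waves and each wave is followed by a maximum mitigation, a constant guarantee is possible exactly when $\min\{L,k\}$ is bounded.

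## 1. Introduction

When a supplier fails, the remaining suppliers can often ship more, but the shipments they have already agreed to are binding. Ackermann et al. (2021) formalized this situation as the robust flow problem with adaptive mitigation. A nominal flow meets all demands, a failure removes part of it, and a mitigation flow is added within the remaining capacities. Their networks are bipartite, and they propose networks with transshipment nodes as an extension. They also raise the question of what structure robust solutions have.

Transshipment nodes make binding shipments far more harmful. A shipment that passes through many warehouses can block a different replacement route at each of them, so the possible loss grows with the number of echelons. Keeping part of every capacity in reserve is not an option in general, because the nominal flow must meet the full demand.

We show that this loss can be bounded independently of the network. Every network in which the demand can be met has one nominal flow which, after any set of supplier failures, can be completed to more than $63\%$ of the maximum flow of the damaged network. We determine the exact fraction for every number of echelons.

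### 1.1. Previous work

Ackermann et al. (2021) prove that evaluating the robustness of a nominal flow is NP-hard. They give three exact algorithms, but no polynomial-time approximation guarantee. Other robust flow models treat arc failures. Aneja et al. (2001) maximize the flow that survives without recourse. Bertsimas et al. (2013) allow rerouting within the nominal arc values. Matuschke et al. (2017) keep unaffected paths fixed and require that the interrupted flow can be rerouted completely.

The closest guarantees concern bipartite matching with demand arriving in batches. Feng et al. (2021) obtain the optimal factor $3/4$ for two batches. They use a balanced fractional matching, related to the matching skeleton of Goel et al. (2012). Feng and Niazadeh (2022) obtain the optimal fractional factor $1-(1-1/K)^K$ for $K$ batches. For bipartite networks, our factor $3/4$ rests on the same balancing principle. Our contribution concerns deeper networks, where the expression of Feng and Niazadeh reappears with the number of echelons in place of the number of batches.

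In general networks, online routing with exponential prices loses a logarithmic factor and relies on rejecting requests (Awerbuch et al., 1993; Buchbinder and Naor, 2006).

Lexicographically balanced flows go back to Megiddo (1974). Frank and Murota (2020) study balancing on arbitrary arc sets and describe it by chains of cuts. Our nominal flow is a variant of these constructions. What is new is the cut inequality that we prove for it.

### 1.2. Our contribution

Let $L\ge 2$ bound the number of nodes on a route, and put

$$\alpha_L:=1-\left(1-\frac1L\right)^L .$$

Thus $\alpha_2=3/4$, $\alpha_3=19/27$, and $\alpha_L$ decreases to $1-1/e$. We prove the following for fractional single-commodity flows under supplier failures.

- One nominal flow, computable in polynomial time, achieves in every scenario at least $\alpha_L$ times the delivery possible with free rerouting (Theorem 3). The algorithm needs neither the scenario set nor $L$.
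- No larger factor can be guaranteed, regardless of running time (Theorem 1).
- For scenario sets given by general linear inequalities, no polynomial-time algorithm achieves $\alpha_L+\varepsilon$ even relative to the best nominal flow, unless P = NP (Theorem 2).
- With $k$ waves of failures and a maximum mitigation after each, the best guarantee is at least $\max\{\alpha_L^k,1/L\}$. It is $O(1/\log\min\{L,k\})$ as both parameters grow (Theorem 4).

All factors refer to the delivered volume. For the shortage they give an additive bound (Corollary 1), not a multiplicative one.

Section 2 sets up the model, and Section 3 proves the two impossibility results. Section 4 presents the algorithm and its analysis. Section 5 treats repeated failures, and Section 6 discusses extensions.

## 2. Our model

A *network* is a directed graph $G=(V,E)$ with disjoint sets $S$ of suppliers and $D$ of demand nodes. No arc enters $S$ and no arc leaves $D$. Cycles are allowed. Every node and every arc $a$ has a rational capacity $u_a\ge0$. The capacity of a demand node is its demand, and $b$ denotes the total demand.

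A *route* is a simple directed path from $S$ to $D$. The *depth* of the network is the largest number of nodes on a route. A *flow* $f$ assigns a weight $f_P\ge0$ to each route $P$. Its value $|f|$ is the total weight, and its load $f(a)$ is the weight of the routes through $a$. It is *feasible* if $f(a)\le u_a$ for all nodes and arcs. A *nominal flow* is a feasible flow of value $b$. We assume that the given network has one.

A scenario is specified by the set $R\subseteq S$ of surviving suppliers. We write $f|_R$ for the restriction of $f$ to the routes starting in $R$. The other routes are cancelled and no longer occupy capacity.

**Definition 1** (Mitigation and delivery)**.** A *mitigation* for a feasible flow $f$ in scenario $R$ is a flow $m$ on routes starting in $R$ such that $f|_R+m$ is feasible. It is *optimal* if $|m|$ is maximum. The *delivery* is

$$\operatorname{val}(f,R):=\bigl|f|_R\bigr|+|m|\qquad\text{for an optimal mitigation }m.$$

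The maximum value of a feasible flow on routes starting in $R$ is denoted by $\operatorname{opt}(R)$.

Both quantities are obtained by a maximum flow computation, and $\operatorname{val}(f,R)\le\operatorname{opt}(R)$.

**Definition 2** (Robust Delivery problem)**.** Given a network and a nonempty scenario set $X$, find a nominal flow $f$ that maximizes $\min_{R\in X}\operatorname{val}(f,R)$.

For depth 2 this is the problem of Ackermann et al. (2021), with the objective shifted by the constant $b$. As in their paper, a scenario set can be represented implicitly as

$$X(A,\Gamma)=\{x\in\{0,1\}^S\mid Ax\le\Gamma\},$$

where $x_s=1$ means that supplier $s$ fails.

*The split network.* Replace each node $v$ by a *node arc* $(v^-,v^+)$ of capacity $u_v$. Replace each arc $(v,w)$ by a *link* $(v^+,w^-)$ of the same capacity. Identify all $s^-$, $s\in S$, with a source $\sigma$, and all $d^+$, $d\in D$, with a sink $\tau$. Routes correspond to simple $\sigma$–$\tau$ paths. We say that $w$ *owns* its node arc and the links entering $w^-$.

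A *cut* is a set $W$ of nodes of the split network with $\sigma\in W$ and $\tau\notin W$. In scenario $R$, all arcs are *intact* except the node arcs of $S\setminus R$. Let $\delta_R(W)$ be the set of intact arcs leaving $W$. We write $u(\delta_R(W))$ for its total capacity, and use the same notation for sums of loads.

The choice of the nominal flow matters greatly in deep networks.

**Proposition 1** (Arbitrary nominal flows)**.** *In a network of depth at most $L$, every feasible flow $f$ satisfies $\operatorname{val}(f,R)\ge\operatorname{opt}(R)/L$. For every $L\ge2$, equality can occur for a nominal flow.*

**Proof.** Let $F$ be $f|_R$ plus an optimal mitigation. Let $W$ be the set of nodes reachable from $\sigma$ along intact arcs not saturated by $F$. By optimality, $\tau\notin W$. A route has at most $2L-1$ arcs in the split network, and no two consecutive ones both leave $W$. Hence

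$$\operatorname{opt}(R)\le u(\delta_R(W))=F(\delta_R(W))\le L|F|.$$

For equality, take unit capacities and a route $v_1,\dots,v_L$. For $j\ge2$, add a supplier $s_j$ with an arc to $v_j$. For $j\le L-1$, add a demand node $d_j$ with arcs from $v_j$ and from a new supplier $s_j'$. Let $f$ use the long route and the arcs $(s'_j,d_j)$. If all $s'_j$ fail, then no mitigation is possible, because every $v_j$ is saturated. The delivery is 1. With rerouting, each $v_j$ could carry a separate unit, so $\operatorname{opt}(R)=L$. □

## 3. Hardness

We first construct networks in which every nominal flow loses almost a fraction $(1-1/L)^L$ in some scenario. The building block is a funnel whose echelons shrink geometrically. It is a spatial analogue of the shrinking neighborhoods used against online matching (Karp et al., 1990; Feng and Niazadeh, 2022).

Fix $L\ge2$ and an integer $M\ge L$, and put $\rho:=1-1/L$. The network $N(L,M)$ contains one funnel for each $z\in[M]^L$, where $[M]=\{1,\dots,M\}$.

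- Funnel $z$ has echelons $j=1,\dots,L-1$. Echelon $j$ consists of the nodes $(z,j,i)$, $i\in[L]$, each of capacity $\rho^{j-1}/L$. The nodes of echelon 1 are suppliers.
- Consecutive echelons of a funnel are joined by all possible arcs. Every node of echelon $L-1$ has an arc to a *local* demand node $d_z$ of demand $\rho^{L-1}$.
- There are *shared* demand nodes $t_{i,n}$, for $i\in[L]$ and $n\in[M]$, each of demand $1-\rho^{L-1}$. Node $(z,j,i)$ has an arc to $t_{i,z_i}$.

All arcs have capacity 1, and the depth is $L$. We call the nodes $(z,1,i),\dots,(z,L-1,i)$ *column* $i$ of funnel $z$. Their capacities sum to $1-\rho^{L-1}$.

A nominal flow exists. Serve each local demand evenly over every echelon. Each supplier then has spare capacity $(1-\rho^{L-1})/L$ and is adjacent to exactly one shared node. Each shared node is adjacent to $M^{L-1}\ge L$ suppliers, which can serve it directly.

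A *line in direction* $i$ is a set $\ell$ of $M$ points of $[M]^L$ that agree in all coordinates except $i$. Let $R_\ell$ be the set of suppliers of the funnels in $\ell$.

**Theorem 1** (Upper bound on the guarantee)**.** *In $N(L,M)$, every line $\ell$ has $\operatorname{opt}(R_\ell)=M$. For every nominal flow $f$ there is a line $\ell$ with*

$$\operatorname{val}(f,R_\ell)\le\left(\alpha_L+\frac LM\right)M .$$

**Proof.** Let $\ell$ have direction $i$. Its suppliers have total capacity $M$, and this amount can be delivered as follows. In each funnel $z\in\ell$, saturate all nodes and let column $i$ send its whole throughput to $t_{i,z_i}$. The other nodes of echelon $j$ carry $\rho^j$ in total. This exactly fills the next echelon, or $d_z$ if $j=L-1$. The nodes $t_{i,z_i}$, $z\in\ell$, are distinct, so the flow is feasible.

Now let $f$ be a nominal flow. Let $y(z,i)$ be the sum, over the nodes of column $i$ of funnel $z$, of the load caused by routes ending in $d_z$. Each such route visits one node per echelon, so

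$$\sum_{i=1}^L y(z,i)=(L-1)\rho^{L-1}=L\rho^L. \tag{1}$$

In scenario $R_\ell$, these routes survive for all $z\in\ell$. Every route from $R_\ell$ to $t_{i,z_i}$ uses column $i$ of funnel $z$. Thus $t_{i,z_i}$ receives at most $1-\rho^{L-1}-y(z,i)$, while $d_z$ receives $\rho^{L-1}$. Only $L-1$ further demand nodes are reachable, since the other coordinates are constant on $\ell$. Therefore

$$\operatorname{val}(f,R_\ell)\le M-\sum_{z\in\ell}y(z,i)+L .$$

There are $LM^{L-1}$ lines, and each point lies on exactly one line in each direction. By (1), the sum on the right has average $M\rho^L$ over all lines. Some line attains at least this average. □

Theorem 1 compares with free rerouting. To compare with the best nominal flow, we hide the relevant line in the scenario set. We then use the pruning argument known from the theory of P-selective sets (Selman, 1979).

**Theorem 2** (Hardness of approximation)**.** *Fix $L\ge2$ and $\varepsilon>0$. Unless P = NP, there is no polynomial-time $(\alpha_L+\varepsilon)$-approximation algorithm for the Robust Delivery problem on networks of depth at most $L$ with scenario sets $X(A,\Gamma)$.*

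**Proof.** Suppose that such an algorithm exists. Fix $M>\max\{L,L/\varepsilon\}$. The number $Q$ of lines of $N(L,M)$ is then a constant. We first show how, given $Q$ formulas in conjunctive normal form, one can find in polynomial time one of them that is *not the only satisfiable one*.

Index the formulas $\varphi_\ell$ by the lines. Add isolated suppliers to $N(L,M)$, whose failure indicators represent the Boolean variables and one selector $\xi_\ell$ per line. Impose the constraints

$$\sum_\ell\xi_\ell\le1,\qquad x_s=\sum_{\ell:\,s\notin R_\ell}\xi_\ell\quad\text{for every original supplier }s.$$

For each clause of $\varphi_\ell$, also require that the sum of its literals is at least $\xi_\ell$. The possible sets of surviving original suppliers are now the full set and the sets $R_\ell$ with $\varphi_\ell$ satisfiable.

Run the algorithm to obtain a nominal flow $f$. By Theorem 1, we can find with $Q$ maximum flow computations a line $\ell$ with $\operatorname{val}(f,R_\ell)<(\alpha_L+\varepsilon)M$.

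Suppose that $\varphi_\ell$ is the only satisfiable formula. Take a flow of value $M$ from $R_\ell$ and complete it to a nominal flow by augmenting paths. An augmenting path never lowers the output of a supplier. The resulting nominal flow therefore delivers $M$ in scenario $R_\ell$, and $b\ge M$ if no original supplier fails. The optimum is thus $M$, and $f$ violates the approximation guarantee. So $\varphi_\ell$ is the formula we were looking for.

To decide the satisfiability of a formula $\varphi$, maintain a list that initially contains only $\varphi$. For each variable in turn, replace every member by its two restrictions. While the list has at least $Q$ members, apply the above procedure to $Q$ of them and delete the formula found. The list contains a satisfiable member if and only if $\varphi$ is satisfiable, and it never has more than $2Q$ members. When all variables are fixed, we read off the answer. Hence P = NP. □

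## 4. Algorithm

### 4.1. Balanced flows

Our nominal flow assigns a level to each node of the split network. Flow never moves to a lower level, and an arc that leads to a higher level has a prescribed utilization.

**Definition 3** (Balanced flow)**.** A flow $f$ is *balanced* for the capacities $u$ if there are levels $\lambda(p)\in[0,1]$ on the nodes of the split network, with $\lambda(\sigma)=0$ and $\lambda(\tau)=1$, such that every arc $a=(p,q)$ with owner $w$ satisfies:

- (B1) $\lambda(q)\le\lambda(w^+)$ and $f(a)\le\lambda(w^+)\,u_a$.
- (B2) If $\lambda(p)<\lambda(q)$, then $f(a)=\lambda(w^+)\,u_a$.
- (B3) If $\lambda(p)>\lambda(q)$, then $f(a)=0$.

All arcs with the same owner share one utilization bound. This is why the guarantee will depend on the number of nodes of a route, although its arcs are capacitated too.

Call a cut $Z$ *regular* if $w^+\in Z$ implies $w^-\in Z$. Every arc leaving a regular cut has an owner $w$ with $w^+\notin Z$.

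Any cut can be made regular by adding the missing nodes $w^-$. This does not increase its capacity, since the only arc out of such a node ends in $w^+\in Z$. Applied to the inclusion-wise smallest minimum cut, this operation yields a regular minimum cut that is contained in every other one. We call it the *smallest regular minimum cut*.

Algorithm 1 maintains a set $Z$ of nodes that have no level yet. A node $w\in V$ is *open* if $w^+\in Z$. For $\theta\ge0$ and an arc $a$ with owner $w$, let

$$u^\theta_a:=\begin{cases}\theta\,u_a,&w\text{ open},\\ \lambda(w^+)\,u_a,&\text{otherwise.}\end{cases}$$

> **Algorithm 1: Level Balancing**
>
> 1. Let $B$ be the maximum flow value for $u$. Let $Z$ be the set of all nodes of the split network, and set $\theta:=1$.
> 2. While $\theta>0$:
>    - Compute the smallest regular minimum cut $Z'$ for $u^\theta$.
>    - Set $\lambda(p):=\theta$ for all $p\in Z\setminus Z'$, and set $Z:=Z'$.
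>    - Let $\theta$ be the least nonnegative number for which $u^\theta$ admits a flow of value $B$.
> 3. Set $\lambda(p):=0$ for all $p\in Z$.
> 4. Return any flow of value $B$ that is feasible for $u^0$, decomposed into routes.

**Lemma 1** (Correctness of Algorithm 1)**.** *For arbitrary nonnegative rational capacities, Algorithm 1 computes a balanced maximum flow in polynomial time. If the network has a nominal flow, the output is nominal.*

**Proof.** Assigning the level $\theta$ and updating $Z$ does not change the vector $u^\theta$. Hence a flow of value $B$ remains feasible, and $\theta$ never increases.

After an update, no arc leaving $Z$ has an open owner. This cut therefore keeps capacity $B$ for the rest of the algorithm and remains a regular minimum cut. It follows that the computed cuts form a decreasing chain.

Consider a round other than the first. Since $\theta>0$ is minimal, every smaller parameter gives some regular cut a capacity below $B$. There are finitely many cuts, and their capacities are affine in the parameter. So some regular cut $Y$ has capacity $B$ at $\theta$ and positive slope. An arc leaving $Y$ then has an open owner $w$, and $w^+\notin Y$. Since $Z'\subseteq Y$, the node $w$ is no longer open after this round. Thus there are at most $|V|+1$ rounds.

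Each round needs one maximum flow computation and one linear program. Scale the capacities to integers. The equation for the capacity of $Y$ shows that each round multiplies the common denominator of the levels by an integer of size at most $\sum_a u_a$. All numbers therefore have polynomial length.

The final capacities are $\lambda(w^+)u_a$, and all cuts of the chain are regular. This gives (B1). An arc with $\lambda(p)<\lambda(q)$ leaves a cut of the chain, and an arc with $\lambda(p)>\lambda(q)$ enters one. These cuts have capacity $B$, so a flow of value $B$ saturates the former arcs and does not use the latter. This gives (B2) and (B3). Finally, if a nominal flow exists, then $B=b$. □

### 4.2. A cut inequality

Fix a scenario $R$. A route *meets* a cut $W$ if it contains an intact arc whose tail lies in $W$. Let $f[W]$ be the total weight of the routes that meet $W$. A route counts only once in $f[W]$, however often it leaves and re-enters $W$.

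The next lemma is the core of the paper. It bounds the damage that a balanced flow does to a cut in terms of $f[W]$, even though its routes may cross that cut many times.

**Lemma 2** (Cut inequality)**.** *Let $f$ be balanced for $u$ in a network of depth at most $L$. Let $0<\beta<1$ and $K:=L(1-\beta^{1/L})$. For every cut $W$ there is a cut $W'\subseteq W$ with*

$$(1-\beta)\,u(\delta_R(W'))\le K\,f[W]+(u-f)(\delta_R(W)). \tag{2}$$

*This remains true if the demands are increased after $f$ has been chosen.*

**Proof.** Put $\pi(p):=\max\{\beta,\lambda(p)\}$. For an arc $a=(p,q)$ with owner $w$, put $r_a:=\pi(w^+)$. Conditions (B1)–(B3) imply

$$f(a)\le r_au_a,\qquad \pi(p)<\pi(q)\ \Rightarrow\ f(a)=r_au_a,\qquad f(a)>0\ \Rightarrow\ \pi(p)\le\pi(q). \tag{3}$$

For the second statement, note that $\pi(p)<\pi(q)$ forces $\lambda(p)<\lambda(q)$ and $\lambda(w^+)\ge\lambda(q)>\beta$.

*Step 1: averaging over cuts.* For $\beta\le\theta<1$, the set $W_\theta:=\{p\in W\mid\pi(p)\le\theta\}$ is a cut. Call an intact arc *inner* if both ends lie in $W$, and *leaving* if it belongs to $\delta_R(W)$. Then

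$$\int_\beta^1u(\delta_R(W_\theta))\,d\theta=\sum_{a=(p,q)\text{ inner}}u_a\,(\pi(q)-\pi(p))^++\sum_{a=(p,q)\text{ leaving}}u_a\,(1-\pi(p)), \tag{4}$$

where $(\cdot)^+$ denotes the positive part. Some cut $W'=W_\theta$ has at most average capacity. It therefore suffices to bound (4) by the right-hand side of (2).

*Step 2: charging to the flow.* For $a=(p,q)$ define

$$\gamma_a:=\begin{cases}(\pi(q)-\pi(p))^+/r_a,&a\text{ inner},\\ (r_a-\pi(p))/r_a,&a\text{ leaving},\\ 0,&\text{otherwise.}\end{cases}$$

By (3), the term of an inner arc in (4) equals $f(a)\gamma_a$. For a leaving arc, $u_a\ge f(a)/r_a$ gives

$$u_a(1-\pi(p))\le u_a-\frac{f(a)}{r_a}\pi(p)=u_a-f(a)+f(a)\gamma_a .$$

Hence (4) is at most

$$(u-f)(\delta_R(W))+\sum_Pf_P\,\gamma(P),\qquad\text{where }\gamma(P):=\sum_{a\in P}\gamma_a .$$

A route that does not meet $W$ has $\gamma(P)=0$. It remains to show that $\gamma(P)\le K$ whenever $f_P>0$.

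*Step 3: the charge of one route.* Let $P$ visit $v_1,\dots,v_n$, where $n\le L$. Put $r_0:=\pi(\sigma)=\beta$ and $r_j:=\pi(v_j^+)$, so that $r_n=1$. By (3), $\pi$ is nondecreasing along $P$. We claim that the arcs of $P$ owned by $v_j$ contribute at most $1-r_{j-1}/r_j$ in total.

The node arc of $v_j$ contributes either 0 or $(r_j-\pi(v_j^-))/r_j$. This proves the claim for $j=1$, since $v_1^-=\sigma$. For $j\ge2$, consider also the link $(v_{j-1}^+,v_j^-)$.

- If the link is leaving, it contributes $(r_j-r_{j-1})/r_j$. In this case $v_j^-\notin W$, so the node arc contributes 0.
- Otherwise, the link contributes at most $(\pi(v_j^-)-r_{j-1})/r_j$. Together with the node arc, this is at most $(r_j-r_{j-1})/r_j$.

This proves the claim. Put $r_j:=1$ for $n<j\le L$. The $L$ ratios $r_{j-1}/r_j$ have product $\beta$. By the inequality of arithmetic and geometric means,

$$\gamma(P)\le L-\sum_{j=1}^L\frac{r_{j-1}}{r_j}\le L-L\beta^{1/L}=K .$$

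Finally, the node arc of a demand node ends in $\tau$ and is never inner. Its capacity was used only through the inequality $f(a)\le r_au_a$, which is preserved when the demand grows. □

### 4.3. The guarantee

For the fixed scenario $R$ and a feasible flow $F$, define

$$\Phi(F):=\min_{W\text{ cut}}\Bigl(F[W]+(u-F)(\delta_R(W))\Bigr).$$

**Lemma 3** (Properties of $\Phi$)**.** *Let $F$ and $h$ be feasible flows in a network of depth at most $L$.*

*(a) $\Phi(0)=\operatorname{opt}(R)$ and $\Phi(F|_R)=\operatorname{val}(F,R)$.*

*(b) Deleting routes from $F$ does not decrease $\Phi(F)$.*

*(c) Let $h+m$ be feasible, where $m$ is balanced for capacities that equal $u-h$ on all intact arcs. Then $\Phi(h+m)\ge\alpha_L\Phi(h)$.*

**Proof.** (a) A route starting in $R$ meets every cut, because its first arc is intact and has tail $\sigma$. Both statements now follow from the max-flow min-cut theorem.

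(b) Only the first arc of a route can fail to be intact, and every route ends outside $W$. A route that meets $W$ therefore contains an arc of $\delta_R(W)$. Deleting it raises the second term by at least as much as it lowers the first. Deleting any other route changes neither term.

(c) Apply Lemma 2 to $m$ with $\beta=(1-1/L)^L$, so that $K=1$ and $1-\beta=\alpha_L$. For each cut $W$ we obtain a cut $W'\subseteq W$ with

$$m[W]+(u-h-m)(\delta_R(W))\ge\alpha_L\,(u-h)(\delta_R(W')).$$

Adding the inequality $h[W]\ge\alpha_L\,h[W']$ proves the claim. □

**Theorem 3** (Guarantee of balanced flows)**.** *Consider a network of depth at most $L$ that has a nominal flow. The nominal flow $f$ computed by Algorithm 1 satisfies*

$$\operatorname{val}(f,R)\ge\alpha_L\operatorname{opt}(R)\ge\left(1-\frac1e\right)\operatorname{opt}(R)\qquad\text{for all }R\subseteq S.$$

**Proof.** The flow $f$ is balanced by Lemma 1. Lemma 3, with $h=0$ in part (c), gives

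$$\operatorname{val}(f,R)=\Phi(f|_R)\ge\Phi(f)\ge\alpha_L\Phi(0)=\alpha_L\operatorname{opt}(R).\qquad\square$$

**Corollary 1** (Approximation threshold)**.** *On networks of depth at most $L$, Algorithm 1 is an $\alpha_L$-approximation for the Robust Delivery problem with any scenario set. If the least possible worst-case shortage is $s^*$, the worst-case shortage of its output is at most $s^*+(1-\alpha_L)(b-s^*)$. For scenario sets $X(A,\Gamma)$, and unless P = NP, the best constant factor achievable in polynomial time is $\alpha_L$ for depth at most $L$, and $1-1/e$ for unrestricted depth.*

**Proof.** Every nominal flow $f^*$ satisfies $\operatorname{val}(f^*,R)\le\operatorname{opt}(R)$, so Theorem 3 gives the first two statements. The last follows from Theorem 2 and $\alpha_L\to1-1/e$. □

## 5. Repeated failures

Mitigation shipments may themselves become binding before the next failure occurs. We now determine when a constant guarantee survives such repetition.

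**Definition 4** (Policies for $k$ waves)**.** Let $S\supseteq R_1\supseteq\dots\supseteq R_k$ be revealed one set at a time. A *policy* first chooses a nominal flow $F_0$. After seeing $R_i$, it chooses an optimal mitigation $m_i$ for $F_{i-1}$ in scenario $R_i$ and sets $F_i:=F_{i-1}|_{R_i}+m_i$. Let $c(L,k)$ be the supremum of all $c$ such that every network of depth at most $L$ has a policy with $|F_k|\ge c\cdot\operatorname{opt}(R_k)$ for all sequences.

Theorems 1 and 3 say that $c(L,1)=\alpha_L$.

**Theorem 4** (Repeated failures)**.** *For all $L\ge2$ and $k\ge1$,*

$$c(L,k)\ge\max\{\alpha_L^k,\,1/L\},$$

*and a polynomial-time policy achieves this bound. If $j\ge1$ is an integer with $k\ge2^j$ and $L\ge2^{j+1}+1$, then $c(L,k)\le12/j$. Hence $c(L,k)$ is bounded away from zero on a set of pairs $(L,k)$ if and only if $\min\{L,k\}$ is bounded on that set.*

For the upper bound we use a series-parallel graph $H_j$ with an entry and an exit. The graph $H_0$ is a path from the entry through one *gate* to the exit. The graph $H_j$ consists of two parallel *front* copies of $H_{j-1}$ from the entry to a middle node, followed by two parallel *rear* copies from the middle node to the exit.

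Put $k:=2^j$. Gates have capacity 1, and all other nodes and arcs have capacity $k$. There are $k^2$ gates. According to their distance from the entry, they form $k$ *layers* of $k$ gates each.

We select a random sequence $g_1,\dots,g_k$ of gates, one from each layer. In $H_0$, select the only gate. In $H_j$, first choose a rear copy uniformly at random and proceed recursively in it. Then do the same with a uniformly random front copy. The repeated halving is in the spirit of the load balancing lower bound of Azar et al. (1995).

**Lemma 4** (Routing to random gates)**.**

*(a) For every outcome, one unit can be sent from the entry to each of $g_1,\dots,g_k$ simultaneously.*

*(b) Let $y_i$ be a flow of value at most 1 from the entry to $g_i$ that depends only on $g_1,\dots,g_i$. If $y_1+\dots+y_k$ always respects the gate capacities, then $\mathbb E\sum_i|y_i|\le12k/j$.*

**Proof.** (a) The graph $H_{j-1}$ has $2^{j-1}$ gate-disjoint paths from entry to exit. The front copy that was not chosen can therefore feed the chosen rear copy. Apply induction to the two chosen copies.

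(b) Let $n_i$ be the number of recursion levels at which $g_i$ lies in a rear copy. This is the number of ones in the binary expansion of $k-i$.

Condition on $g_1,\dots,g_i$ and fix a path to $g_i$. At each of these $n_i$ levels, the path crosses one of the two front copies completely. The choice between them has not yet been made, so the crossed copy is chosen with probability $1/2$. In a chosen copy of $H_t$, each gate is selected with probability $2^{-t}$, and a crossing path contains $2^t$ gates. The path thus contains $1+n_i/2$ selected gates in expectation, counting $g_i$ itself. The selected gates have total capacity $k$, so

$$\sum_{i=1}^k\left(1+\frac{n_i}2\right)\mathbb E|y_i|\le k .$$

The indices with $n_i\ge j/4$ therefore contribute at most $8k/j$ to $\mathbb E\sum_i|y_i|$. For a uniformly random index, $n_i$ is binomial with mean $j/2$ and variance $j/4$. By Chebyshev's inequality there are at most $4k/j$ other indices, and each contributes at most 1. □

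**Proof of Theorem 4.** *Lower bound.* Use Algorithm 1 for $F_0$. Use it also for each $m_i$, with the capacities $u-F_{i-1}|_{R_i}$ and with capacity zero for suppliers outside $R_i$. By Lemma 1, $m_i$ is an optimal mitigation.

Define $\Phi$ with respect to the final scenario $R_k$. Since $R_k\subseteq R_i$, Lemma 3 gives

$$\Phi(F_0)\ge\alpha_L\operatorname{opt}(R_k),\qquad\Phi(F_i)\ge\alpha_L\Phi(F_{i-1}|_{R_i})\ge\alpha_L\Phi(F_{i-1}).$$

Consequently,

$$|F_k|=\Phi(F_{k-1}|_{R_k})\ge\Phi(F_{k-1})\ge\alpha_L^k\operatorname{opt}(R_k).$$

The bound $1/L$ follows from Proposition 1, applied to $F_{k-1}$.

*Upper bound.* The quantity $c(L,k)$ is nonincreasing in both arguments, since a wave may be empty. So let $k=2^j$ and $L=2k+1$. We use failures to simulate the requests of Lemma 4.

Let $\mathcal G$ be the set of gates of $H_j$, and let $M\ge k^2$. Take one copy of $H_j$ for each $z\in[M]^{\mathcal G}$, and make its entry a supplier. Join gate $g$ of copy $z$ by an arc of capacity 1 to a demand node $t(g,z)$ of demand 1. Identify $t(g,z)$ with $t(g,z')$ if $z$ and $z'$ agree in coordinate $g$ and in all coordinates outside the layer of $g$.

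The depth is $2k+1$. Each demand node is shared by $M^{k-1}$ copies. A nominal flow is obtained by letting every copy send $M^{-(k-1)}$ to each of its $k^2$ demand nodes.

Draw $g_1,\dots,g_k$ as above, and independently draw $\zeta\in[M]^{\mathcal G}$ uniformly. In wave $i$, the supplier of copy $z$ fails if $z_g\ne\zeta_g$ for some gate $g\ne g_i$ in the layer of $g_i$. From then on, the nodes $t(g_i,z)$ of the surviving copies are distinct.

After the last wave, exactly the coordinates $g_1,\dots,g_k$ are free. Thus $M^k$ copies survive, and Lemma 4(a) gives

$$\operatorname{opt}(R_k)\ge kM^k .$$

For a gate $g$ that was not selected, the surviving copies have only $M^{k-1}$ distinct nodes $t(g,z)$. All such nodes together receive at most $k^2M^{k-1}$.

Fix a policy. The copy $\zeta$ always survives, so none of its shipments is ever cancelled. Let $y_i$ be its flow to $t(g_i,\zeta)$ after the mitigation of wave $i$. That mitigation is optimal, so every route from this copy to $t(g_i,\zeta)$ then contains a saturated node or arc. The saturating flow belongs to copy $\zeta$ and stays in place. Hence $y_i$ never changes again.

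For fixed $\zeta$, the flow $y_i$ depends only on $g_1,\dots,g_i$, so Lemma 4(b) applies. Moreover, given the selected gates and the failure sequence, $\zeta$ is uniformly distributed over the surviving copies. Therefore

$$\mathbb E|F_k|\le M^k\,\mathbb E\sum_i|y_i|+k^2M^{k-1}\le\left(\frac{12}j+\frac kM\right)kM^k .$$

Some failure sequence attains at most this expectation. Letting $M\to\infty$ completes the proof. □

## 6. Extensions and outlook

*Partial failures:* Suppose that each supplier keeps some fraction of its capacity and the same fraction of each of its shipments. Split its node arc and its routes proportionally into a surviving and a failing part. Conditions (B1)–(B3) are preserved, and the proof of Theorem 3 applies unchanged.

*Growing demand:* By the last statement of Lemma 2, Theorem 3 also holds if demands increase at the moment of the failure. Both sides are then evaluated for the new demands. For repeated growth without failures, our two tools give the exact order of the guarantee. It differs from the bipartite case, where the guarantee never falls below $1-1/e$ (Feng and Niazadeh, 2022).

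**Proposition 2** (Demand arriving in $k$ stages)**.** *Suppose that no supplier fails, that the demands start at zero and grow in $k\ge2$ stages, and that a maximum additional flow is sent irrevocably in each stage. The best fraction of the final maximum flow that can be guaranteed in all networks lies between $1/(4\ln k)$ and $12/\lfloor\log_2k\rfloor$.*

**Proof.** In stage $i$, add the flow $m_i$ that Algorithm 1 computes for the remaining capacities. Let $z_i$ be the maximum flow value for the capacities left after stage $i$, evaluated with the final demands. Then $z_0$ is the final optimum and $z_k=0$.

Apply Lemma 2 with $R=S$ and $\beta=1/k$ to a cut attaining $z_i$. Since $K\le\ln k$, we obtain

$$z_i+|m_i|\ln k\ge(1-1/k)\,z_{i-1}.$$

Iterating gives $\ln k\sum_i|m_i|\ge(1-1/k)^kz_0\ge z_0/4$.

For the upper bound, let $j=\lfloor\log_2k\rfloor$ and attach a demand node to every gate of $H_j$. In stage $i\le 2^j$, raise the demand behind $g_i$ to 1. No flow can be added to this node after stage $i$, so Lemma 4 applies. □

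*Arc failures:* The restriction to supplier failures is necessary. Take unit capacities and a route $v_1,\dots,v_L$ with $L\ge3$. For $1<j<L$, add a supplier $s_j$, a demand node $d_j$ and the arcs $(s_j,v_j)$, $(v_j,d_j)$ and $(s_j,d_j)$.

Total supply equals total demand. The unit of $v_1$ saturates $v_2$, which forces $s_2$ to serve $d_2$ directly. That unit must therefore continue to $v_3$, and so on. The nominal flow is thus unique and uses the long route. If all arcs $(s_j,d_j)$ fail, it delivers 1, whereas rerouting delivers at least $L-2$.

Three questions remain open. Theorem 2 uses general linear constraints, and we do not know whether $\alpha_L$ is also the approximation threshold when only the number of failing suppliers is bounded. The two bounds of Theorem 4 are far apart when $L$ and $k$ are both large. Finally, the upper bound of Theorem 4 relies on every mitigation being maximum. We do not know whether a policy that may postpone mitigation can keep a constant guarantee through arbitrarily many waves.
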